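# Optimally robust generalised Bayesian inference for simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalised posterior can be amortised by fixing its loss before any data arrive, but it is not known how robust such a posterior can be. We determine the answer for families of $N$ distributions with bounded likelihood ratios. With $n$ observations and a fraction $\epsilon$ of outliers, the worst-case total variation error of the best generalised posterior is of order
$$\sqrt{\log N\,\big(n^{-1}+\epsilon^2\log(1/\epsilon)\big)}$$
for $1/N\le\epsilon\le(\log N)^{-2}$. We also find the exact order for larger $\epsilon$. The loss attaining this rate needs no smoothness, unimodality or continuity of the data, and it tolerates errors in a neural surrogate. For simulators with $d$ parameters, including ones with unbounded likelihood ratios, it has error $\epsilon\sqrt d+\sqrt{d/n}$ up to logarithms. The proof combines convex duality with a new $L^1$ gradient estimate for non-reversible Markov chains.

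## 1 Introduction

Simulation-based inference (SBI) fits models that can be sampled from but whose likelihood cannot be evaluated (Cranmer et al., 2020). Much of its appeal comes from amortisation: the expensive computation is done once and then serves every later dataset.

Those datasets may contain outliers. Bharti et al. (2026) showed that generalised Bayesian inference (GBI) can reconcile amortisation with a formal robustness guarantee. Their results control the effect of an infinitesimal contamination, or of one replaced observation, on a posterior built from a weighted score-matching loss. The guarantee of Khoo et al. (2026) for neural posterior estimation is also infinitesimal. Neither says how far the posterior is from the truth when a fixed fraction of the data is corrupted.

This leaves a basic question. *Given a simulator, how accurate can a generalised posterior be under contamination, if we are free to design its loss?* For general models, existing methods either *give up the Bayesian form of the update*, or have guarantees that *scale with $\sqrt\epsilon$ rather than $\epsilon$* in total variation.

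We answer this question, up to universal constants, in the worst case over finite families with bounded likelihood ratios. The answer is an effective sample size. In the range stated in the abstract, contamination limits the best generalised posterior to the accuracy of about $1/(\epsilon^2\log(1/\epsilon))$ clean observations. Below that sample size, the same posterior attains the minimax rate for clean data.

Section 3 introduces *balanced losses* and states that every finite family has one. Section 4 derives their finite-sample guarantees, treats continuous parameters and surrogates, and shows that no other loss has a better worst-case rate. All proofs are in the supplementary materials.

## 2 Background

Let $\mathcal X$ be a measurable space. We write $Pf=\int f\,dP$ and $\operatorname{osc}f=\sup f-\inf f$. The total variation and Hellinger distances are given by $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

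### 2.1 Generalised Bayesian Inference for Simulators

Given a model $\{P_\theta\}_{\theta\in\Theta}$, a prior $\pi$, a real-valued loss $\ell_\theta(x)$ and a learning rate $\beta>0$, the generalised posterior (Bissiri et al., 2016) is
$$\pi_\ell(\theta\mid x^o_{1:n})\propto\pi(\theta)\exp\Big(-\beta\sum_{k=1}^n\ell_\theta(x_k^o)\Big).\tag{1}$$
Throughout, $\ell$ is fixed before the data are seen. A new observation then contributes one factor to (1) and requires no further simulation. Neural likelihood estimation (NLE; Papamakarios et al., 2019) has this form. So do posteriors based on the maximum mean discrepancy (MMD; Chérief-Abdellatif and Alquier, 2020; Pacchiardi et al., 2024), and the method of Bharti et al. (2026) once its weight function is fixed.

### 2.2 Robustness to a Fixed Fraction of Outliers

For $N$ candidate distributions, minimum distance estimation has error $O(\epsilon+\sqrt{\log N/n})$ (Yatracos, 1985). It maximises over pairwise tests after seeing the data, so it is not of the form (1). The same is true of $\rho$-posteriors (Baraud and Birgé, 2020) and of the estimator of Kamath et al. (2025).

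For losses that add over observations, the general guarantees we know of are much weaker. The modified likelihood of Gopi et al. (2020) has bias $O(\sqrt{\epsilon\log N})$, and the quadratic score has bias $O(\sqrt\epsilon)$ for bounded densities. MMD posteriors have bias linear in $\epsilon$, but only when it is measured in MMD. In smooth $d$-parameter models, influence functions suggest a bias of order $\epsilon\sqrt d$ (Hampel et al., 1986). That calculation is local, and an optimal estimating equation need not be the gradient of any loss.

## 3 Methodology

We first construct the loss for a finite family (Section 3.1), then pass to general simulators (Section 3.2) and choose the hyperparameters (Section 3.3).

### 3.1 Balanced Losses

**Assumption A1.** The family $\{P_i\}$ has at most $N$ members, where $N\ge3$. Their densities $p_i$ with respect to some probability measure $\nu$ satisfy $p_i\le\kappa$.

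Every finite family satisfies A1 with $\kappa=N$, by taking $\nu$ to be the average of its members. For a resolution $\eta\in(0,1]$, put
$$\Lambda=\log N,\qquad I=\log(e\kappa),\qquad\Gamma=1+\frac1{\eta\sqrt\Lambda},$$
$$A=\sqrt{\Lambda\log(e\kappa\Gamma)},\qquad B=\min\big\{\sqrt\kappa,\ \sqrt I\,\log(eI/\eta)\big\}.\tag{2}$$

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Under A1, for every $\eta\in(0,1]$, there are bounded measurable functions $\ell_i$ such that, for all $i\ne j$,*
$$P_i(\ell_j-\ell_i)\ \ge\ c_0\,\mathrm{TV}(P_i,P_j)^2+\frac{\operatorname{osc}(\ell_j-\ell_i)^2}{A^2}+\frac{\operatorname{Var}_{P_i}(\ell_j-\ell_i)}{B^2}-\eta^2.\tag{3}$$

We call such a loss *balanced*. The left side of (3) is the expected evidence for $i$ over $j$ in one clean observation. It dominates the separation of the two distributions, the largest effect of an outlier, and the sampling noise. Outliers are charged at the rate $A$, which grows like $\sqrt{\log N}$ for fixed $\kappa$ and $\eta$. Noise is charged at the rate $B$, which does not involve $N$.

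For a single pair, a suitable difference $\ell_j-\ell_i$ is easy to find. The difficulty is that about $N^2$ differences must come from $N$ functions. As in the theory of cyclic monotonicity (Rockafellar, 1966), the obstructions are circulations on the set of parameters. We rule them out with a gradient estimate for the associated Markov chains (Appendix A.1).

The closest estimates of this kind concern the localisation of electrical flows. Schild et al. (2018) bounded the norm of the entrywise absolute transfer-current matrix by $O(\log^2N)$, and Gurel-Gurevich et al. (2026) obtained the optimal $O(\log N)$. We borrow the device of bounding heat-kernel gradients by entropy production (Erschler and Karlsson, 2010; Benjamini et al., 2015), which to our knowledge also underlies the latter result. On its own, it would give a factor $\log N$ in both $A$ and $B$. We obtain (2) by paying for the entropy of the parameter only at the source of the flow, and by treating sampling noise separately.

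### 3.2 Balanced Losses for Simulation-based Inference

For a general simulator, the method has two steps.

1. Before seeing data, split $\Theta$ into cells $\Theta_i$ and choose a distribution $P_i$ approximating the simulator on each cell. This can be an NLE surrogate evaluated at one point of the cell. Then solve (3), which is a convex feasibility problem.
2. Set $\ell_\theta=\ell_i$ for $\theta\in\Theta_i$, and update beliefs by (1).

The proof shows that $\ell_i(x)$ can be taken to depend on $x$ only through the comparisons $\mathbf 1\{p_j(x)>p_{j'}(x)\}$. No derivatives in $x$ or $\theta$ are involved.

### 3.3 Hyperparameter Selection

Any $\beta\ge1$ gives the guarantees below. The only other hyperparameter is $\eta$. A loss built at resolution $\eta$ is valid for all $\epsilon$ and $n$, at the cost of an additive error of order $\eta$. In particular, the choice $\eta=n^{-1/2}$ does not require knowing $\epsilon$.

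## 4 Robustness

We first show that kernel losses cannot improve on $\sqrt\epsilon$. We then give the guarantees for balanced losses, and finally the matching lower bound.

### 4.1 Limited Robustness of Kernel Losses

**Proposition 1.** *Let $m\ge4$ be a power of two and $\epsilon=1/(2m)$. There is a family satisfying A1 with $N=4m+1$ and $\kappa=2$, and a member $P_*$, with the following property. For every positive semi-definite kernel there is a point $x$ such that some member minimising the MMD to $(1-\epsilon)P_*+\epsilon\delta_x$ is at total variation distance at least $\sqrt\epsilon/6$ from $P_*$.*

The kernel may be tuned to the family. The proof, in Appendix A.3, adapts the Hadamard example for linear embeddings of $\ell_1$ (Charikar and Sahai, 2002; Lee et al., 2005). On the same family, the next theorem with $\eta=\epsilon$ gives bias $O(\epsilon\log(1/\epsilon))$.

### 4.2 Robustness of Balanced Losses

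We call $x^o_{1:n}$ an *$\epsilon$-corrupted sample from $P$* in either of two cases:

- it is an iid sample from $P$ in which an adversary has replaced at most $\epsilon n$ points;
- it is iid from a distribution within total variation distance $\epsilon$ of $P$.

The second case includes Huber contamination.

**Theorem 2.** *Suppose A1 holds, $\ell$ satisfies (3), and $\beta\ge1$. Let $x^o_{1:n}$ be an $\epsilon$-corrupted sample from a distribution $P$ with $H(P,P_i)\le\rho$, where $\pi_i>0$. Let $j$ be drawn from (1). For $t\ge1$, put $T=t+\log(N/\pi_i)$. With probability at least $1-3e^{-t}$,*
$$\mathrm{TV}(P_j,P_i)\le C\Big[A\Big(\epsilon+\rho^2+\frac Tn\Big)+B\Big(\rho+\sqrt{\frac Tn}\Big)+\eta\Big].\tag{4}$$

The proof is in Appendix A.4. The radius $\rho$ absorbs both discretisation and surrogate error. To first order, these are charged at the rate $B$, like sampling noise.

### 4.3 Robustness with Continuous Parameters and Surrogates

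**Assumption A2.** The set $\Theta$ is split into at most $N$ measurable cells $\Theta_i$, where $N\ge3$, each of prior mass at least $N^{-2}$. We have distributions $Q_i$, with $\nu$-densities $q_i$, such that $H(P_\theta,Q_i)\le\rho$ for $\theta\in\Theta_i$.

**Corollary 1.** *Let $n\ge3$ and $\epsilon\le1/4$. In each case below there is a loss such that, for every $\theta^\star$ and every $\epsilon$-corrupted sample from $P_{\theta^\star}$, a posterior draw $\theta$ satisfies the stated bound. Implicit constants depend only on $C_0$ and $\alpha$.*

*(i) Suppose A2 holds with $\rho=n^{-1/2}$, $\log N\le C_0\,d\log n$ and $\int q_i^2\,d\nu\le n^{C_0}$, and that $n\ge d^2$. Then, with a loss that does not depend on $\epsilon$,*
$$\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^\star})\lesssim\epsilon\sqrt d\,\log n+\sqrt{d/n}\,\log^2n.$$

*(ii) Let $1/n_\epsilon=1/n+\epsilon^2\log(1/\epsilon)$ and $0<\alpha<2$. Suppose A2 holds with $\rho=n_\epsilon^{-1/(2+\alpha)}$, $\log N\le C_0\rho^{-\alpha}$ and $q_i\le C_0$. Then*
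$$\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^\star})\lesssim n_\epsilon^{-1/(2+\alpha)}.$$

See Appendix A.5 for the proof. The entropy condition in (i) holds whenever $\theta\mapsto P_\theta$ is Hölder continuous in Hellinger distance on a ball in $\mathbb R^d$. The data may be discrete and the likelihood multimodal, two settings that Bharti et al. (2026) list as limitations of score matching. Case (ii) is the classical nonparametric rate (Yang and Barron, 1999), with $n$ replaced by $n_\epsilon$.

### 4.4 Optimality among All Generalised Posteriors

Define
$$\mathcal R(N,\epsilon,n)=\sup_{\{P_i\}}\ \inf_{\ell,\pi,\beta}\ \sup_{i,Q}\ \mathbb E\,\mathrm{TV}(P_j,P_i).$$
The first supremum is over families satisfying A1 with $\kappa=2$. The data are iid from $(1-\epsilon)P_i+\epsilon Q$, and $j$ is drawn from (1). The loss, prior and learning rate may depend on the family, on $\epsilon$ and on $n$.

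**Theorem 3.** *For $n\ge\log N$ and $1/N\le\epsilon\le1/4$,*
$$\mathcal R(N,\epsilon,n)\ \asymp\ \sqrt{\frac{\log N}n}+\begin{cases}\epsilon\sqrt{\log N\cdot\log\dfrac e{\epsilon\log N}}&\text{if }\epsilon\log N\le1,\\[2mm]\sqrt\epsilon&\text{if }\epsilon\log N>1.\end{cases}$$

The proof is in Appendix A.6. Thus the $\sqrt\epsilon$ bias of standard losses can always be improved when $\epsilon\log N$ is small, and in general cannot be improved otherwise. The gap to the bias $O(\epsilon)$ of minimum distance estimation is the exact price of the update (1).

## 5 Conclusion

We showed that every finite family has a loss that is resistant to outliers, sampling noise and surrogate error at once. For bounded likelihood ratios, we determined the minimax risk of generalised Bayesian inference up to constants.

Several questions remain. Our convex programme is at least exponentially large in $d$, and we give neither an efficient training algorithm nor experiments. We prove concentration, but not calibration of credible sets. For large $\kappa$, we do not know whether the dependence of $A$ and $B$ on $\kappa$ is necessary. Finally, Theorem 3 is a worst-case statement about losses indexed by the family itself. It does not cover auxiliary parameters, or weights estimated from the observed data as recommended by Bharti et al. (2026).

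# Supplementary Materials

## A Proofs

Appendix A.1 proves the gradient estimate, and Appendix A.2 deduces Theorem 1 from it. Appendices A.3–A.6 prove the results of Section 4 in order.

### A.1 A gradient estimate on circulations

Let $\mathcal X$ be finite and let $\nu$ have full support. A *circulation* is a finite set of directed edges $e=(e^-,e^+)$, with $e^-\ne e^+$ and weights $\omega_e>0$, whose incoming and outgoing weights agree at every vertex. Let $V$ be its set of endpoints, with $|V|\le N$.

For $u:V\times\mathcal X\to\mathbb R$, write $u_e^\pm=u(e^\pm,\cdot)$ and $\nabla u=u^+-u^-$. For an edge field $F=(F_e(x))$, write
$$[F]=\sum_e\omega_e\int F_e\,d\nu.$$
The circulation property says that $[\nabla u]=0$ for all $u$.

**Proposition 2.** *Let $p(v,\cdot)\le\kappa$ be a probability density for each $v\in V$. Suppose the edge fields $g,h$ satisfy*
$$[(p^-+g+h)\nabla\varphi]=0\quad\text{for all }\varphi.\tag{5}$$
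*With $A,B$ as in (2), put*
$$r_e=\int|\nabla_ep|\,d\nu,\qquad b_e^2=A^2\Big(\int|g_e|\,d\nu\Big)^2+B^2\int\frac{h_e^2}{p_e^-}\,d\nu,$$
*where $0/0=0$. Then $\sum_e\omega_er_e^2\le C_1\sum_e\omega_e(b_e^2+\eta^2)$ for a universal constant $C_1$.*

**Notation.** We may assume that all $b_e$ are finite. Fix $\tau\in(0,1)$, to be chosen at the end. No constant $C$ below depends on $\tau$. Put $a_e=r_e+b_e/\tau+\eta$, and rescale $\omega$ so that $\sum_e\omega_ea_e^2=1/2$. Then
$$\mu_v=\sum_{e\ni v}\omega_ea_e^2$$
defines a probability measure on $V$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $\mu\otimes\nu$. For edge fields, put $|F|_1=[a|F|]$ and $|F|_2=[F^2]^{1/2}$. The definition of $\mu$, the Cauchy–Schwarz inequality and $a\ge\eta$ give, respectively,
$$[a^2(u^-+u^+)]=\langle u,1\rangle,\qquad|F\mathbf 1_S|_1\le[a^2\mathbf 1_S]^{1/2}|F|_2,\qquad|\nabla u|_1\le\|u\|_1/\eta.\tag{6}$$
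In particular, $|F|_1\le|F|_2$. Since $A^2\ge\Lambda I$ and $B^2\ge I\ge1$, we also have
$$\int|g_e|\,d\nu\le\frac{\tau a_e}A,\qquad[|g|]\le\Gamma,\qquad\Big[\frac{h^2}{p^-}\Big]\le\frac{\tau^2}{B^2},\qquad|h|_2\le\frac{\tau\sqrt\kappa}B.\tag{7}$$

Define the following operators, which act on each $x$ separately:
$$Lu(v)=\frac1{\mu_v}\sum_{e^+=v}\omega_e\nabla_eu,\qquad\langle\operatorname{div}F,\varphi\rangle=[F\nabla\varphi],\qquad J_s=s(s+L)^{-1}=\int_0^\infty se^{-st}e^{-tL}dt.$$
From $[\nabla(u\varphi)]=0$ we obtain
$$\langle Lu,\varphi\rangle=[\varphi^+\nabla u]=-[u^-\nabla\varphi].\tag{8}$$
Hence $L^*$ is the same operator for the reversed circulation. The operators $e^{-tL}$ and $J_s$, and their adjoints, are Markov and preserve $\mu$. Equation (5) reads $Lp=\operatorname{div}(g+h)$.

For a convex $C^1$ function $\Phi$, let $D_\Phi(y,y')=\Phi(y)-\Phi(y')-\Phi'(y')(y-y')$. By (8) and $[\nabla\Phi(u)]=0$,
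$$\langle Lu,\Phi'(u)\rangle=[D_\Phi(u^-,u^+)].\tag{9}$$
This also holds for vector-valued $u$. It is the rate at which $\langle\Phi(u),1\rangle$ decreases along $e^{-tL}$. In particular, $\langle Lu,u\rangle=\frac12|\nabla u|_2^2$.

Finally, put $\delta_v=\mathbf 1_{\{v\}}/\mu_v$, and note that $\sum_v\mu_v\log(1/\mu_v)\le\Lambda$.

**Lemma 1.** *The following hold for $L$ and for $L^*$.*

*(a) If $w\ge0$, $\langle w,1\rangle=1$ and $w_t=e^{-tL}w$, then*
$$\int_0^\infty|\nabla\sqrt{w_t}|_2^2\,dt\le\langle w,\log w\rangle,\qquad|\nabla J_sw|_1\le\sqrt{s\langle w,\log w\rangle}.$$

*(b) If $\|u\|_1\le m$ and $\|u\|_2\le m\sqrt\kappa$, then $|\nabla J_su|_1\le Cm\sqrt{sI}$.*

*Proof.* (a) By approximation, assume $w>0$. For $\Phi(y)=y\log y$ we have $D_\Phi(y,y')\ge(\sqrt y-\sqrt{y'})^2$. Integrating (9) in time and using $\langle w_t,\log w_t\rangle\ge0$ gives the first bound. By (6) and Cauchy–Schwarz, $|\nabla w_t|_1\le\sqrt2\,|\nabla\sqrt{w_t}|_2$. Integrating against $se^{-st}$ and applying Cauchy–Schwarz in $t$ gives the second bound.

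(b) Write $u=(\max(u,0)+m)-(\max(-u,0)+m)$. Each term has mass in $[m,2m]$. After normalisation, each satisfies $\langle w,\log w\rangle\le\log\|w\|_2^2\le2\log(1+\sqrt\kappa)\le2I$. Now apply (a). ∎

*Proof of Proposition 2.* Put
$$u_s=(s+L)^{-1}\operatorname{div}g,\qquad y_s=(s+L)^{-1}\operatorname{div}h,\qquad\lambda=\tau^2/I.$$
Then $p=J_sp+u_s+y_s$ for every $s>0$. We bound the three gradients at $s=\lambda$. For the first, Lemma 1(a) gives
$$|\nabla J_\lambda p|_1\le\tau.\tag{10}$$

**Step 1: energy bounds.** Testing the equation for $y_s$ against $y_s$ gives $s\|y_s\|_2^2+\frac12|\nabla y_s|_2^2\le|h|_2|\nabla y_s|_2$. Hence
$$|\nabla y_s|_2\le2|h|_2,\qquad\|y_s\|_2\le|h|_2/\sqrt s.\tag{11}$$
The function $f=u_s+y_s=p-J_sp$ takes values in $[-\kappa,\kappa]$. Testing its equation against $f$ and using (7) gives
$$s\|f\|_2^2+\tfrac12|\nabla f|_2^2\le2\kappa\Gamma+\sqrt\kappa\,|\nabla f|_2.$$
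Together with (11), this yields
$$s\|u_s\|_2^2+|\nabla u_s|_2^2\le C\kappa\Gamma.\tag{12}$$

**Step 2: the flow $g$ at short times.** We use a truncation in the manner of Boccardo and Gallouët (1989). Let $\bar u$ be $u_s$ clipped to $[-\alpha,\alpha]$. Then $\bar u=\Phi'(u_s)$ for a convex $\Phi$ with 1-Lipschitz derivative, so $D_\Phi(y,y')\ge\frac12(\Phi'(y)-\Phi'(y'))^2$. Test the equation for $u_s$ against $\bar u$. Since $\langle u_s,\bar u\rangle\ge0$, (9) gives
$$\tfrac12|\nabla\bar u|_2^2\le[g\nabla\bar u]\le2\alpha\Gamma.$$
We have $\nabla u_s=\nabla\bar u$ outside the set $S=\{\max_\pm|u_s^\pm|>\alpha\}$, and $[a^2\mathbf 1_S]\le\|u_s\|_2^2/\alpha^2$. By (6) and (12),
$$|\nabla u_s|_1\le2\sqrt{\alpha\Gamma}+\frac{C\kappa\Gamma}{\alpha\sqrt s}.$$
Taking $\alpha=\tau^2/\Gamma$ and $s=s_0:=\kappa^2\Gamma^4/\tau^6$ gives
$$|\nabla u_{s_0}|_1\le C\tau.\tag{13}$$

**Step 3: a weighted bound at the source.** Let $G_t=e^{-tL}J_{s_0}\operatorname{div}g$, so that $G_0=s_0u_{s_0}$. The resolvent identity and (12) give
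$$u_\lambda-u_{s_0}=\Big(1-\frac\lambda{s_0}\Big)\int_0^\infty e^{-\lambda t}G_t\,dt,\qquad\|G_0\|_2^2\le C\kappa^3\Gamma^5\tau^{-6}.\tag{14}$$
By (7), there are probability densities $q_e$ with $|g_e|\le(\tau/A)a_eq_e$. Define
$$W(v,\cdot)=\frac1{\mu_v}\sum_{e\ni v}\omega_ea_e^2q_e,\qquad w_t=1+e^{-tL}J_{s_0}W,\qquad\chi(t)=\langle G_t^2/w_t,1\rangle.$$
Then $w_t\ge1$ and $\langle w_t,1\rangle=2$.

Let $k=k_t^v=e^{-tL^*}J_{s_0}^*\delta_v$, which does not depend on $x$. We have
$$G_t(v,x)=\sum_e\omega_eg_e(x)\nabla_ek,\qquad w_t(v,x)=1+\sum_e\omega_ea_e^2q_e(x)(k_e^-+k_e^+).$$
By Cauchy–Schwarz,
$$\frac{G_t(v,x)^2}{w_t(v,x)}\le\frac{2\tau^2}{A^2}\sum_e\omega_eq_e(x)\big(\nabla_e\sqrt k\big)^2.$$
Integration over $x$ removes $q_e$. Since $k_0^v\le1/\mu_v$, Lemma 1(a) then gives
$$\int_0^\infty\chi(t)\,dt\le\frac{2\tau^2\Lambda}{A^2}=\frac{2\tau^2}{\log(e\kappa\Gamma)}=:Z.\tag{15}$$

**Step 4: the flow $g$ at the remaining times.** Put $K=(e\kappa\Gamma/\tau)^{10}$. From (14) and $I\le\kappa$,
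$$\frac{\|G_0\|_2^2}{K\lambda}\le C\tau^2,\qquad\frac{\chi(0)}K\le\frac{\|G_0\|_2^2}K\le CZ,\qquad Z\log K\le C\tau^2\log(e/\tau).\tag{16}$$
Let $z=G_t/w_t$ and $S_t=\{\max_\pm w_t^\pm>K\}$. Dropping the subscript $t$, we have
$$\nabla G=w^-\nabla z+z^+\nabla w=w^+\nabla z+z^-\nabla w.$$
Use the first expression when $w^-\le w^+$, and the second otherwise. This gives
$$|\nabla G|\le w^-|\nabla z|+2\max_\pm\big(|z|\sqrt w\big)^\pm\,|\nabla\sqrt w|.$$
We apply this outside $S_t$, and use $[a^2\mathbf 1_{S_t}]\le2/K$ on $S_t$. By (6) and Cauchy–Schwarz,
$$|\nabla G_t|_1\le\sqrt2\,[w^-(\nabla z)^2]^{1/2}+2\sqrt{\chi(t)}\,\big|\mathbf 1_{S_t^c}\nabla\sqrt{w_t}\big|_2+\sqrt{2/K}\,|\nabla G_t|_2.\tag{17}$$
We integrate each term against $e^{-\lambda t}$.

*First term.* For $\Phi(G,w)=G^2/w$, the divergence in (9) equals $w^-(\nabla z)^2$. Hence $[w^-(\nabla z)^2]=-\chi'(t)$. Cauchy–Schwarz and integration by parts give
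$$\Big(\int_0^\infty e^{-\lambda t}\sqrt{-\chi'}\,dt\Big)^2\le\int_0^\infty\frac{e^{-2\lambda t}\,dt}{t+1/K}\cdot\Big(\frac{\chi(0)}K+\int_0^\infty\chi\,dt\Big)\le CZ\log K.$$
Here we used (15), (16) and $1/\lambda\le K$.

*Second term.* Let $\Phi$ equal $w\log w$ on $[1,K]$, continued affinely as a $C^1$ function. Then $0\le\Phi(w)\le w(1+\log K)$ for $w\ge1$. By (9),
$$\int_0^\infty\big|\mathbf 1_{S_t^c}\nabla\sqrt{w_t}\big|_2^2\,dt\le2(1+\log K).$$
With (15), the second term contributes at most $C\sqrt{Z\log K}$.

*Third term.* By (9), $\int_0^\infty|\nabla G_t|_2^2\,dt\le\|G_0\|_2^2$. This term therefore contributes at most $\|G_0\|_2/\sqrt{K\lambda}$.

Combining these bounds with (13), (14) and (16),
$$|\nabla u_\lambda|_1\le C\tau\log(e/\tau).\tag{18}$$

**Step 5: the flow $h$.** We show that
$$|\nabla y_\lambda|_1\le C\tau\log(e/\tau).\tag{19}$$
If $B=\sqrt\kappa$, this follows from (7) and (11). So assume $B=\sqrt I\log(eI/\eta)$.

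Fix $s\ge\lambda$. Put $\varphi=\operatorname{sign}y_s$, $\psi=J_s^*\varphi$ and $E=[p^-(\nabla\psi)^2]^{1/2}$. Then $|\psi|\le1$, and by (7),
$$s\|y_s\|_1=[h\nabla\psi]\le[|h||\nabla\psi|]\le\tau E/B.\tag{20}$$
Since $\psi(\cdot,x)=\sum_v\mu_v\varphi(v,x)J_s^*\delta_v$, Lemma 1(a) and Jensen's inequality give
$$[|g||\nabla\psi|]\le\frac\tau A\sum_v\mu_v|\nabla J_s^*\delta_v|_1\le\frac\tau A\sqrt{s\Lambda}\le\sqrt{s\lambda}\le s.$$
Now use $(\nabla\psi)^2=\nabla(\psi^2)-2\psi^-\nabla\psi$, together with (5), (8) and $L^*\psi=s(\varphi-\psi)$. As $\tau/B\le\sqrt s$, we get
$$E^2=-[(g+h)\nabla(\psi^2)]+2s\langle p\psi,\varphi-\psi\rangle\le2s+2\sqrt s\,E+4s.$$
Thus $E\le4\sqrt s$. By (20) and (11),
$$\|y_s\|_1\le m_s:=\frac{4\tau}{B\sqrt s},\qquad\|y_s\|_2\le m_s\sqrt\kappa.$$
The resolvent identity gives $y_s-y_{2s}=J_sy_{2s}$, so Lemma 1(b) yields
$$|\nabla(y_s-y_{2s})|_1\le C\tau\sqrt I/B.$$
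Sum this over $s=\lambda,2\lambda,4\lambda,\dots$, stopping at the first $s\ge\eta^{-2}$. There are at most $C\log(eI/\eta)\log(e/\tau)$ terms. At the final value, (6) gives $|\nabla y_s|_1\le m_s/\eta\le4\tau$. This proves (19).

**Step 6: conclusion.** By (10), (18), (19) and $\sum_e\omega_ea_e^2=1/2$,
$$\sum_e\omega_er_e^2\le|\nabla p|_1\le C\tau\log(e/\tau)\sum_e\omega_e\big(r_e^2+b_e^2/\tau^2+\eta^2\big).$$
Choose a universal $\tau$ with $C\tau\log(e/\tau)\le1/2$, and rearrange. ∎

### A.2 Proof of Theorem 1

Replace $\mathcal X$ by the finite partition generated by the sets $\{p_i>p_j\}$, merging any $\nu$-null atoms into an atom of positive mass. This preserves all pairwise total variation distances and the bound $p_i\le\kappa$. A solution of (3) on the partition is also a solution on $\mathcal X$. We may therefore assume that $\mathcal X$ is finite and that $\nu$ has full support.

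For an ordered pair $e=(i,j)$, put $\nabla_e\ell=\ell_j-\ell_i$, $r_e=2\,\mathrm{TV}(P_i,P_j)$ and
$$\Psi_e(\ell)=P_i\nabla_e\ell-\frac{\operatorname{osc}(\nabla_e\ell)^2}{A^2}-\frac{\operatorname{Var}_{P_i}(\nabla_e\ell)}{B^2}.$$
Each $\Psi_e$ is concave. Hence the set $\{y:y\le\Psi(\ell)\text{ for some }\ell\}$ is convex and closed downwards. Suppose (3) has no solution. Then this set omits the point $(c_0r_e^2/4-\eta^2)_e$. By separation, there are weights $\omega_e\ge0$ summing to one such that
$$\sum_e\omega_e\Psi_e(\ell)\le\frac{\sigma^2}4:=\frac{c_0}4\sum_e\omega_er_e^2-\eta^2\qquad\text{for all }\ell.\tag{21}$$
Taking $\ell=0$ shows that the right side is non-negative, so we may take $\sigma\ge0$.

Discard the edges of weight zero. Adding constants $t_i$ to the $\ell_i$ changes the left side of (21) by $\sum_e\omega_e(t_{e^+}-t_{e^-})$. Since that side is bounded above, $\omega$ is a circulation.

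Replace $\ell$ by $t\ell$ in (21) and optimise over $t\in\mathbb R$. Using $\operatorname{osc}f\le2\|f\|_\infty$ and $\operatorname{Var}_Pf\le Pf^2$, we obtain
$$\big|[p^-\nabla\ell]\big|\le\sigma\,\mathcal N(\nabla\ell,\nabla\ell),\qquad\mathcal N(F,F')^2=\sum_e\omega_e\Big(\frac{4\|F_e\|_\infty^2}{A^2}+\frac{P_{e^-}(F_e')^2}{B^2}\Big).$$
By the Hahn–Banach theorem, the functional $(\nabla\ell,\nabla\ell)\mapsto-[p^-\nabla\ell]$ extends to a functional $(F,F')\mapsto[gF+hF']$ bounded by $\sigma\mathcal N$. Thus (5) holds, and computing the dual norm gives $\sum_e\omega_eb_e^2\le4\sigma^2$. Proposition 2 now yields
$$\sum_e\omega_er_e^2\le C_1(4\sigma^2+\eta^2)=4c_0C_1\sum_e\omega_er_e^2-15C_1\eta^2.$$
For $c_0=1/(4C_1)$, this is a contradiction. ∎

### A.3 Proof of Proposition 1

Let $P_*$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. For $z\in\mathbb R^m$, let $S_z$ be the signed measure with mass $sz_j/(2m)$ at $(j,s)$. Let $U_1,\dots,U_m$ be an orthonormal basis with entries $\pm m^{-1/2}$, and let $e_1,\dots,e_m$ be the standard basis. The family consists of $P_*$ and the distributions $P_*+S_z$ with
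$$z=s(e_j+s'U_j)/2,\qquad j\le m,\quad s,s'\in\{\pm1\}.$$
Each of these has $P_*$-density at most $2$. Its distance from $P_*$ is at least $(\sqrt m-1)/(4m)\ge\sqrt\epsilon/6$.

A kernel induces a semi-inner product on signed measures. Write $\langle S_z,S_{z'}\rangle=z^\top Mz'$. For $D=(1-\epsilon)P_*+\epsilon\delta_{(j,s)}$ and $z$ as above,
$$\mathrm{MMD}^2(D,P_*+S_z)-\mathrm{MMD}^2(D,P_*)=z^\top Mz-2\epsilon\langle\delta_{(j,s)}-P_*,S_z\rangle.$$
Since $\delta_{(j,1)}-\delta_{(j,-1)}=2mS_{e_j}$, the average of the right side over $j,s,s'$ is $(1/(2m)-\epsilon)\operatorname{tr}M=0$. So for some $(j,s)$, a member other than $P_*$ minimises the MMD to $D$. ∎

### A.4 Proof of Theorem 2

In the second corruption model, couple the data with an iid sample from $P$. By Chernoff's bound, at most $2\epsilon n+T$ points differ, except with probability $e^{-T}$.

Fix $j$, and put $f=\ell_j-\ell_i$, $\bar f=f-P_if$, $o=\operatorname{osc}f$ and $\sigma^2=P_i\bar f^2$. Writing $\sqrt{dP}=\sqrt{dP_i}+(\sqrt{dP}-\sqrt{dP_i})$ gives
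$$|P\bar f|\le2\sigma\rho+o\rho^2,\qquad P\bar f^2\le2\sigma^2+2o^2\rho^2.$$
Apply Bernstein's inequality to the clean sample, and take a union bound over $j$. Each replaced point changes the sum by at most $o$. So with probability at least $1-2e^{-t}$, for all $j$,
$$\frac1n\sum_kf(x_k^o)\ge P_if-Co\,\xi-C\sigma\zeta,\qquad\xi=\epsilon+\rho^2+\frac Tn,\quad\zeta=\rho+\sqrt{\frac Tn}.\tag{22}$$
This holds for any bounded loss.

By (3) and completing the squares in $o$ and $\sigma$, the right side is at least
$$c_0\,\mathrm{TV}(P_i,P_j)^2-C(A^2\xi^2+B^2\zeta^2+\eta^2).$$
Suppose $j$ violates (4), with a sufficiently large constant there. Since $B\ge1$, the last display is then at least $T/n$. The posterior mass of all such $j$ is therefore at most $e^{-\beta T}/\pi_i\le e^{-t}$. ∎

### A.5 Proof of Corollary 1

Take $\eta=\rho$. In both cases $T\le t+3\Lambda$. The bound (4) grows at most linearly in $t$, so it integrates to a bound in expectation. Passing from cells to parameters adds $O(\rho)$, because $\mathrm{TV}\le H$.

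(i) Let $P_i$ be $Q_i$ conditioned on $\{q_i\le n^{C_0+1}\}$. By Markov's inequality, this removes mass at most $1/n$. Hence $H(P_i,Q_i)\le\sqrt{2/n}$, and A1 holds with $\kappa=2n^{C_0+1}$. Then $A\lesssim\sqrt d\log n$ and $B\lesssim\log^{3/2}n$. Apply Theorem 2 with radius $3\rho$. The term $A\Lambda/n\lesssim d^{3/2}n^{-1}\log^2n$ is absorbed because $n\ge d^2$.

(ii) Take $P_i=Q_i$. Then $B\lesssim1$, $\Lambda/n\lesssim\rho^2$ and $A\lesssim\rho^{-\alpha/2}\sqrt{\log(e/\rho)}$. Since $\log(e/\rho)\lesssim\log(1/\epsilon)$, we have $A\epsilon\lesssim\rho^{-\alpha/2}n_\epsilon^{-1/2}=\rho$. Since $\alpha<2$, we also have $A\rho^2\lesssim\rho$. Theorem 2 gives the claim. ∎

### A.6 Proof of Theorem 3

Put $\vartheta=\min\{1,\epsilon\Lambda\}$ and $\mathsf b=\sqrt{\epsilon\vartheta\log(e/\vartheta)}$. Then $\mathsf b\le\sqrt\epsilon$, and the claim is $\mathcal R\asymp\sqrt{\Lambda/n}+\mathsf b$.

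**Upper bound.** Take the uniform prior and $\beta=1$. Suppose first that $\epsilon\Lambda\le1$ and $n\ge\Lambda/\epsilon$. Use a balanced loss with $\eta=\epsilon\sqrt\Lambda$. Then $B\le\sqrt2$ and $A\epsilon\asymp\mathsf b$, while $\eta$ and $A\Lambda/n$ are both at most $A\epsilon$. Integrating (4) gives the bound.

In all other cases, $\sqrt\epsilon\le\mathsf b+\sqrt{\Lambda/n}$. Use the quadratic score $\ell_i=\int p_i^2\,d\nu-2p_i$. With $f=\ell_j-\ell_i$ and $s=\|p_i-p_j\|_{L^2(\nu)}\ge2\,\mathrm{TV}(P_i,P_j)$, we have
$$P_if=s^2,\qquad\operatorname{osc}f\le8,\qquad\operatorname{Var}_{P_i}f\le8s^2.$$
By (22) and the last step of Appendix A.4, the error is at most $C\sqrt{\epsilon+T/n}$ with probability at least $1-3e^{-t}$. This integrates to the required bound.

**Lower bound: sampling error.** Let $M=\lfloor\log_2N\rfloor$ and $\gamma_0=\frac14\sqrt{M/n}$. On $\{1,\dots,M\}\times\{\pm1\}$ with the uniform measure, consider the densities $1+\gamma_0sv_j$, for $v\in\{\pm1\}^M$. Their total variation distances equal $\gamma_0/M$ times the Hamming distances, and neighbours satisfy $H^2\le1/(8n)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R\gtrsim\sqrt{\Lambda/n}$, already for clean data.

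This proves the lower bound when $n<3/(2\epsilon)$. It remains to show $\mathcal R\gtrsim\mathsf b$ for $n\ge3/(2\epsilon)$.

**Lower bound: the family.** Put $\epsilon'=\epsilon/3$ and
$$m_0=\min\Big\{M,\Big\lfloor\frac1{8\epsilon'}\Big\rfloor\Big\},\qquad k=\min\Big\{m_0,\Big\lfloor\log_2\frac1{4m_0\epsilon'}\Big\rfloor\Big\}.$$
Both are at least $1$. Let $b$ be the largest odd integer not exceeding $m_0/k$, and let $m=kb$. Then $m_0/3\le m\le m_0$, so $m\epsilon\asymp\vartheta$. Since $\epsilon\ge1/N$, we also have $k\asymp\log(e/\vartheta)$. Consequently,
$$\epsilon\sqrt{mk}\asymp\mathsf b,\qquad\gamma:=\frac{2m\epsilon'}{1-\epsilon'}\le2^{-k}.\tag{23}$$

Split the coordinates of $\{\pm1\}^m$ into $k$ blocks of size $b$. Let $K(z)=2^k$ if every block of $z$ has a positive sum, and $K(z)=0$ otherwise. For uniform $z$,
$$\mathbb EK=1,\qquad\mathbb E[z_iK]=\varrho:=\frac{\mathbb E|z_1+\dots+z_b|}b\ge\frac1{\sqrt{3b}}.$$
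The inequality follows from Hölder's inequality and the second and fourth moments of the sum. Let $K_j$ be $K$ averaged over its $j$-th coordinate.

Write $v^i$ for $v$ with its $i$-th sign flipped, and $va$ for the coordinatewise product. The operator $\Delta f(v)=\sum_i(f(v)-f(v^i))$ multiplies multilinear monomials of degree $r$ by $2r$. For $a\in\{\pm1\}^m$ and $j\le m$, let $u_{a,j}$ be the mean-zero solution of
$$\Delta u_{a,j}(v)=v_jK_j(va).$$
The right side is odd in $v_j$, and hence so is $u_{a,j}$. At a maximiser $v$ we therefore have $2u_{a,j}(v)\le\Delta u_{a,j}(v)\le2^k$. Thus $|u_{a,j}|\le2^{k-1}$.

Let $\nu$ be uniform on the triples $(a,j,s)$ with $s\in\{\pm1\}$, and define
$$p_v(a,j,s)=1+\gamma s\,u_{a,j}(v).$$
By (23), these are $2^m\le N$ probability densities with values in $[1/2,3/2]$.

**Lower bound: separation.** Averaging the equation for $u_{a,j}$ over $a$ gives
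$$\mathbb E_a\,u_{a,j}(v)=\frac{v_j}2,\qquad\mathbb E_a\,[a_iu_{a,j}(v)]=\frac{\varrho\,v_iv_j}4\quad(i\ne j).$$
Let $v\ne v'$. If $v_j\ne v_j'$, use the first identity. Otherwise use the second, with an index $i$ at which $v_i\ne v_i'$. In both cases $\mathbb E_a|u_{a,j}(v)-u_{a,j}(v')|\ge\varrho/2$. Hence
$$\mathrm{TV}(P_v,P_{v'})\ge\frac{\gamma\varrho}4\ge\frac{\epsilon'\sqrt{mk}}{2\sqrt3}\gtrsim\mathsf b.\tag{24}$$

**Lower bound: every loss fails.** Define the probability densities
$$q_{v,i}(a,j,s)=2m\,\mathbf 1\{j=i,\ s=-v_i\}\,K_i(va),\qquad D_{v,i}=(1-\epsilon')p_v+\epsilon'q_{v,i}.$$
For every $v$, the choice of $\gamma$ gives
$$\sum_i(D_{v,i}-D_{v^i,i})(a,j,s)=\big((1-\epsilon')\gamma-2m\epsilon'\big)\,s\,v_jK_j(va)=0.$$
Therefore every loss satisfies
$$\sum_{v,i}\int(\ell_{v^i}-\ell_v)\,D_{v,i}\,d\nu=0.\tag{25}$$

If the prior omits some $v$, then (24) finishes the proof. Otherwise, absorb $\pi$ and $\beta$ into the loss, which is possible because $n$ is fixed. By (25), there is a pair $(v,i)$ for which $f=\ell_{v^i}-\ell_v$ has non-positive mean under $D_{v,i}$. Let $x_0$ minimise $f$, and put $F=-f(x_0)\ge0$. Then
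$$P_vf\le\frac{\epsilon'F}{1-\epsilon'}.$$

Let the data be iid from $(1-\epsilon)P_v+\epsilon\delta_{x_0}$. We claim that $\sum_{l\le n}f(x_l^o)\le0$ with probability at least $1/13$. If $F=0$, then $f\equiv0$ and the claim is trivial. If $F>0$, the variables
$$Y_l=\frac{f(x_l^o)+F}{(1-2\epsilon')F}$$
are independent and non-negative, with means at most $(1-3\epsilon')/((1-\epsilon')(1-2\epsilon'))\le1$. For any such variables, Feige (2006, Theorem 1) gives $\mathbb P(\sum_lY_l<n+1)\ge1/13$. Since $n\ge1/(2\epsilon')$, we have $(1-2\epsilon')(n+1)\le n$, and the claim follows.

On this event, the posterior gives $v^i$ at least as much mass as $v$, so it gives $v$ mass at most $1/2$. By (24), the expected error is at least a constant multiple of $\mathsf b$. ∎
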